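# Correspondence-free Learning Seen from a Single Input

Claude

*Autonomous unpublished manuscript*

## Abstract

*We give a short proof of the theorem of Jonsson and Felsberg on learning a mapping from unordered groups of inputs and outputs with outliers. The theorem identifies the large-sample limit of their least-squares method with the ordered problem plus a penalty on the means. We draw one input at random from a group and condition on it. The two objective functions then turn out to agree, up to scale and an additive constant, after four lines of calculation. No double sums, moment matrices or normal equations are needed.*

## 1 Introduction

Regression normally requires knowing which output belongs to which input. Jonsson and Felsberg [9] showed how to manage without this knowledge when the data arrive in many unordered groups: encode every point as a vector, add the vectors within each group, and fit a linear map between the sums. Their main theorem describes the limit of this method for any number of outliers in either space.

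The only earlier proof of the full theorem that we know is the original one. It expands two moment matrices into double sums, sorts and counts four kinds of terms, rescales each matrix separately, and compares the result with the normal equations of the claimed limit. The later work [5] uses the result by citation.

The closest other results concern *learning from label proportions*. Li et al. [10, Sect. 3] obtain the scalar, outlier-free case by expanding the square of a sum of independent residuals, and Busa-Fekete et al. [2] use a centered form of the same identity. Both rely on every input having an output, and so does the more general model of hidden correspondences in [3]. With outliers, the residual of a group is no longer a sum of residuals of pairs, and such an expansion gives unequally weighted terms that must be reassembled into squares.

In this paper, the group is instead viewed from one randomly drawn input. Inliers and outliers are then treated together, and both constants in the theorem come from the probability that this input has a partner. The device of conditioning a sum on one of its independent terms is classical and underlies the Hájek projection [7]. It is also used in [1, Sect. 3] to debias label proportions in groups without outliers. Our contribution is to show that it reduces the whole theorem of [9] to one short identity.

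Sect. 2 recalls the setting, Sect. 3 states and proves the theorem, and Sect. 4 works out two examples. The complete proof is in Sect. 3.3.

## 2 Learning from Unordered Groups

### 2.1 Notation and Problem Formulation

We use the model of [9]. Let $f:\mathcal X\to\mathcal Y$ be the unknown mapping and $P$ a distribution on $\mathcal X$. A training sample has $m$ inputs $x_1,\dots,x_m$ and $n$ outputs $y_1,\dots,y_n$.

The inputs are independent draws from $P$. Of these, $n_c$ are *inliers*: an inlier $x_i$ has its *partner* $f(x_i)$ among the outputs. The other inputs are *outliers*. The remaining $o_y=n-n_c$ outputs are outliers too, each distributed as $f(x)$ with $x\sim P$ and independent of everything else. For the analysis we may take the inliers to be $x_1,\dots,x_{n_c}$, but the learner never sees the order.

We assume $m\ge2$ and $n_c\ge1$, which is exactly what is needed to define the constant $k$ in

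$$\rho=\frac{n_c}{m},\qquad k=\frac{mn-n_c}{mn_c-n_c}=\frac{n-\rho}{\rho\,(m-1)}\ . \tag{1}$$

### 2.2 Channel Representations

The channel representation [6] replaces a point $x$ by a finite vector $\mathrm{enc}(x)$, which lists the values at $x$ of some overlapping, localized basis functions. Each of the two spaces has its own encoding. The theorem only requires the encoded vectors to have finite second moments.

The decoding [4] used in [9] is unaffected when a vector is multiplied by a positive number. Two matrices acting on channel vectors therefore represent the same mapping if they differ by a positive factor. As in [9], two problems count as *equivalent* if their solutions agree up to such a factor.

### 2.3 Solution Method

Each sample is reduced to the two sums

$$\bar{\mathbf a}=\sum_{i=1}^m\mathrm{enc}(x_i),\qquad \bar{\mathbf u}=\sum_{j=1}^n\mathrm{enc}(y_j)\ .$$

Given the sums $\bar{\mathbf a}_t,\bar{\mathbf u}_t$ of $T$ independent samples, the method chooses a matrix $\mathbf C$ that minimizes

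$$J_T(\mathbf C)=\frac1T\sum_{t=1}^T\|\mathbf C\bar{\mathbf a}_t-\bar{\mathbf u}_t\|^2\ . \tag{2}$$

## 3 Asymptotic Properties

We now compare (2), for large $T$, with what could be done if the pairs were known.

### 3.1 The Ordered Problem

For $x\sim P$, write $\mathbf a=\mathrm{enc}(x)$ and $\mathbf u=\mathrm{enc}(f(x))$, with means $\mathbf a_\mu$ and $\mathbf u_\mu$. A learner with unlimited access to matched pairs would minimize $\mathrm E\|\mathbf C\mathbf a-\mathbf u\|^2$.

### 3.2 The Unordered Problem

The following is Theorem 1 of [9], with the limit and the equivalence made explicit.

**Theorem 1** *As $T\to\infty$, minimizing (2) is equivalent to minimizing*

$$F(\mathbf C)=\mathrm E\|\mathbf C\mathbf a-\mathbf u\|^2+(m-1)\,\|\mathbf C\mathbf a_\mu-k\mathbf u_\mu\|^2\ . \tag{3}$$

*More precisely, $J_T$ converges almost surely, uniformly on bounded sets, to $J(\mathbf C)=\mathrm E\|\mathbf C\bar{\mathbf a}-\bar{\mathbf u}\|^2$, and for every $\mathbf C$,*

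$$J(\rho\mathbf C)-J(\mathbf 0)=\rho\,n_c\,\bigl(F(\mathbf C)-F(\mathbf 0)\bigr)\ . \tag{4}$$

*In particular, $\mathbf C$ minimizes $F$ if and only if $\rho\mathbf C$ minimizes $J$.*

We note two consequences first. Since (4) relates the objectives themselves, the solutions need not be unique, and no rank condition is involved. The equivalence also survives any constraint that is invariant under positive scaling, such as the positivity constraint on $\mathbf C$ mentioned in [9].

### 3.3 Proof of Theorem 1

The convergence is the strong law of large numbers, applied to the finitely many coefficients of the quadratic polynomial $J_T$.

To prove (4), let $x$ be one of the $m$ inputs of a sample, drawn uniformly at random, and let $\mathbf a=\mathrm{enc}(x)$, $\mathbf u=\mathrm{enc}(f(x))$. Whichever index is drawn, $x$ has law $P$ and is independent of all other points except its partner. Given $x$, that partner is thus present with probability $\rho$. The other $m-1$ inputs and the other outputs, $n-\rho$ of them on average, contribute only their means. By (1),

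$$\begin{aligned}
\mathrm E[\bar{\mathbf a}\mid x]&=\mathbf a+(m-1)\,\mathbf a_\mu\ ,\\
\mathrm E[\bar{\mathbf u}\mid x]&=\rho\,\mathbf u+(n-\rho)\,\mathbf u_\mu=\rho\,\bigl(\mathbf u+(m-1)\,k\mathbf u_\mu\bigr)\ .
\end{aligned} \tag{5}$$

Therefore

$$\begin{aligned}
J(\rho\mathbf C)-J(\mathbf 0)
&=\mathrm E\,\langle\rho\mathbf C\bar{\mathbf a},\ \rho\mathbf C\bar{\mathbf a}-2\bar{\mathbf u}\rangle\\
&=n_c\,\mathrm E\,\langle\mathbf C\mathbf a,\ \rho\mathbf C\bar{\mathbf a}-2\bar{\mathbf u}\rangle\\
&=\rho\,n_c\,\mathrm E\,\langle\mathbf C\mathbf a,\ \mathbf C\mathbf a-2\mathbf u+(m-1)(\mathbf C\mathbf a_\mu-2k\mathbf u_\mu)\rangle\\
&=\rho\,n_c\,\bigl(F(\mathbf C)-F(\mathbf 0)\bigr)\ .
\end{aligned}$$

The first and last lines use $\|\mathbf p-\mathbf q\|^2-\|\mathbf q\|^2=\langle\mathbf p,\mathbf p-2\mathbf q\rangle$, the last together with $\mathrm E\,\mathbf a=\mathbf a_\mu$. The second holds because, for a fixed sample, the average of $n_c\mathbf a$ over the draw is $\rho\bar{\mathbf a}$. The third conditions on $x$ and inserts (5). ∎

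## 4 Examples

Neither example is needed for the proof.

### 4.1 A Single Channel

Let $P$ be uniform on $\{0,1\}$, with $f(x)=x$ and $\mathrm{enc}(x)=x$. Take one matched pair and one outlier in each space, so that $m=n=2$, $n_c=1$, $\rho=\tfrac12$ and $k=3$. Direct evaluation gives

$$J(c)=\tfrac32c^2-\tfrac52c+\tfrac32,\qquad F(c)=\tfrac12(c-1)^2+\tfrac14(c-3)^2\ .$$

Both sides of (4) equal $\tfrac38c^2-\tfrac54c$. The minimizers of $J$ and $F$ are $\tfrac56$ and $\tfrac53$, so the factor $\rho$ cannot be omitted. In [9], it is absorbed by the rescaling of the two moment matrices.

### 4.2 Channels that Sum to One

Suppose that $\mathbf 1^{\mathrm T}\mathbf a=1$ almost surely, as holds for a B-spline basis covering the input range. The bias can then be found exactly.

Put $\beta=o_y/n_c$, substitute $\mathbf C=\mathbf D+\beta\,\mathbf u_\mu\mathbf 1^{\mathrm T}$, and let $\mathbf r=\mathbf D\mathbf a-\mathbf u$. Since $k=1+\beta+\beta/(m-1)$,

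$$\begin{aligned}
F(\mathbf C)&=\mathrm E\|\mathbf r+\beta\mathbf u_\mu\|^2+(m-1)\,\Bigl\|\mathrm E\,\mathbf r-\frac{\beta}{m-1}\mathbf u_\mu\Bigr\|^2\\
&=\mathrm E\|\mathbf r\|^2+(m-1)\,\|\mathrm E\,\mathbf r\|^2+\text{const}\ .
\end{aligned}$$

The first term is the ordered least-squares objective, which attains its minimum. Each of its minimizers has $\mathrm E\,\mathbf r=\mathbf 0$, as in any regression with an intercept, because subtracting $(\mathrm E\,\mathbf r)\mathbf 1^{\mathrm T}$ from $\mathbf D$ lowers it by $\|\mathrm E\,\mathbf r\|^2$. Hence the minimizers of $F$ are exactly the matrices

$$\mathbf D+\frac{o_y}{n_c}\,\mathbf u_\mu\mathbf 1^{\mathrm T}\ ,$$

where $\mathbf D$ solves the ordered problem. For these channels, input outliers cause no asymptotic bias, while output outliers add the fixed vector $(o_y/n_c)\,\mathbf u_\mu$ to every prediction. This agrees with the experiments in [9].

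## 5 Conclusions

We have proved the theorem of Jonsson and Felsberg, with outliers in both spaces, from the conditional means (5). These also explain its form. The drawn input and its partner produce the ordered objective, and the rest of the group produces the penalty. The weight $m-1$ counts the other inputs, the scale $\rho$ is the chance of having a partner, and $k$ is the ratio of unrelated outputs to unrelated inputs after that scaling.
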